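# Past the Convexity Threshold: The Complexity of Optimizing the Performative Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Perdomo and Zrnic showed that, under mixture dominance, the performative risk is convex when the strength of performativity $\rho=\epsilon\beta/\gamma$ is at most $1/2$, and that convexity can fail at any larger value. We determine the cost of global optimization beyond this threshold. Suppose that $m$ coordinates of the data respond to a model with $d$ parameters. If the distribution map is Lipschitz in Wasserstein-2 distance, a $\Delta$-optimal model can be found with $\mathrm{poly}(d)\,(1/\Delta)^{O(m\rho^2)}$ samples and operations, without estimating the map. Under the original Wasserstein-1 condition, the exponent becomes $O(\rho^2(m+\log(1/\Delta)))$. Both exponents are optimal up to constant factors, the first for every $\rho>1/2$ and the second for $\rho$ above an absolute constant. The algorithm rests on one observation: data from the distribution induced by an optimum would reduce the problem to convex optimization, and so little of that data is needed that it can be guessed.

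## 1 Introduction

A credit score changes how applicants behave, and a risk assessment changes the outcome it assesses. Performative prediction [18] describes such feedback by a *distribution map*: deploying parameters $\theta\in\Theta\subset\mathbb R^d$ produces data from $\mathcal D(\theta)$. The learner wants to minimize the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta),$$
and can learn about $\mathcal D$ only by deploying models.

Miller, Perdomo and Zrnic [16] asked when this can be done efficiently. They considered a loss that is $\gamma$-strongly convex in $\theta$ and $\beta$-smooth in $z$, and an $\epsilon$-Lipschitz map satisfying a stochastic order condition called *mixture dominance*. They proved that $\mathrm{PR}$ is convex if
$$\rho:=\epsilon\beta/\gamma\le 1/2,$$
and gave a concave example for every $\rho>1/2$.

This leaves out strong feedback, which is where the learner has most to gain from anticipating it. Beyond the threshold, general methods either stop at a stationary point or search a net of $\Theta$, whose size is exponential in $d$. We show that the assumptions of [16] give much more than convexity. They control the cost of global optimization at every strength of performativity.

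### 1.1 Our Contributions

Following [16, Appendix B], we separate *static* variables from the $m$ *performative* variables that respond to the model. For example, $m=1$ when predictions affect a scalar outcome, however many features there are. The informal statements below suppress boundedness constants.

**Theorem 1.1 (Informal).** *Under the assumptions of [16], for every $\rho\ge1/2$, a model within $\Delta$ of the global minimum of $\mathrm{PR}$ can be found with*
$$\mathrm{poly}(d)\cdot(1/\Delta)^{O(\rho^2(m+\log(1/\Delta)))}$$
*samples and operations. If the map is Lipschitz in Wasserstein-2 distance, the cost is $\mathrm{poly}(d)\cdot(1/\Delta)^{O(m\rho^2)}$.*

The number of model parameters never enters the exponent. For fixed $m$ and $\rho$, the second bound is polynomial, although the objective is nonconvex and the map is nonparametric. When the map is Lipschitz in relative entropy, we also obtain a polynomial bound with no dependence on $m$.

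**Theorem 1.2 (Informal).** *The exponent $m\rho^2$ is optimal up to a constant factor for every $\rho>1/2$. Under Wasserstein-1 sensitivity, the additional term $\rho^2\log(1/\Delta)$ is necessary once $\rho$ exceeds an absolute constant, even for $m=1$.*

The lower bounds hold even if every deployment reveals the whole distribution. Thus, under the standard notion of sensitivity, the complexity of performative optimality is quasi-polynomial in $1/\Delta$. Replacing a first moment by a second moment in that notion makes it polynomial.

### 1.2 Related Work

Efficient global guarantees have largely relied on convexity of the risk [4, 10, 16], or on convexity after reparameterization [3]. Zhao [21] studies relaxations of convexity, and [12] is a recent survey. For general nonconvex risks, derivative-free and trust-region methods reach stationary points [6, 9].

The closest global result is that of Jagadeesan, Zrnic and Mendler-Dünner [11]. They need neither convexity nor mixture dominance, but their algorithm works with nets of $\Theta$ and is exponential in $d$ in general. Methods that fit a parametric map [11, 14, 16] can use far fewer samples. They require the map to be well approximated by the model, and outside the convex regime they leave a nonconvex problem to be solved. Kim and Perdomo [13] obtain optimality when outcomes depend on the model only through one of finitely many decisions.

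Strong feedback has also been studied for performative *stability*, the fixed-point condition of retraining. Anagnostides et al. [1] prove PPAD-hardness just above $\rho=1$, on instances with $m=d$. Farina and Perdomo [7] find stable mixtures by online learning. Stability does not imply low performative risk [16].

Several of our tools come from elsewhere. Guessing a small sample from an unknown solution is the idea behind approximation schemes for Nash equilibria [2, 15]. Vavasis [20] minimizes explicit quadratics with few negative eigenvalues; in our problem the directions of negative curvature are unknown and vary with $\theta$. We also use proximal steps for weakly convex functions [5], randomized telescoping [19], and the classical device of hiding a bump [17].

### 1.3 Additional Preliminaries

Write $z=(x,y)$. The static part $x$ lies in a standard Borel space, and its law does not depend on $\theta$. The performative part $y$ lies in a closed convex set $\mathcal Y\subset\mathbb R^m$. Unmarked norms are Euclidean. Define the decoupled risk and its gradient in the second argument by
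$$\mathrm{DPR}(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta)}\ell(z;\theta'),\qquad g(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta)}\nabla_\theta\ell(z;\theta').$$
We use the following assumptions of [16].

- **(A1) Sensitivity.** For all $\theta,\theta'$ there is a coupling with $(x,y)\sim\mathcal D(\theta)$, $(x,y')\sim\mathcal D(\theta')$ and $\mathbb E\|y-y'\|\le\epsilon\|\theta-\theta'\|$.
- **(A2) Smoothness.** The gradient $\nabla_\theta\ell(x,y;\theta)$ is $\beta$-Lipschitz in $y\in\mathcal Y$.
- **(A3) Strong convexity.** Each function $\mathrm{DPR}(\theta,\cdot)$ is $\gamma$-strongly convex, where $\gamma\ge0$.
- **(A4) Mixture dominance.** Each function $\mathrm{DPR}(\cdot,\theta')$ is convex.

We write **(A1⁺)** for (A1) with $(\mathbb E\|y-y'\|^2)^{1/2}$ on the left. Without static variables, (A1) and (A1⁺) say that $\mathcal D$ is Lipschitz in $W_1$ and $W_2$, respectively. Couplings are chosen measurably in $(\theta,\theta')$.

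Throughout, we assume **regularity** with a constant $B\ge2$:

- The set $\Theta$ is compact and convex, has diameter $R\le B$, and contains a known ball of radius $1/B$. The set $\mathcal Y$ has diameter at most $B$.
- We have $|\ell|\le B$ and $\|\nabla_\theta\ell\|\le L$. The loss is $B$-Lipschitz in $y$, and $\nabla_\theta\ell$ is $B$-Lipschitz in $\theta$.
- The constants $\epsilon,\beta,L$, and $\gamma$ if it is nonzero, lie in $[1/B,B]$.

It follows that $\mathrm{PR}$ is $2B^2$-Lipschitz. Also, $g$ is $\epsilon\beta$-Lipschitz in its first argument and $B$-Lipschitz in its second.

The learner knows the loss and these constants. Its *cost* counts samples from deployed models, evaluations of $\ell$ and $\nabla_\theta\ell$, arithmetic operations, random draws, and projections onto $\mathcal Y$ or onto a set
$$K(c,\delta)=\{\theta\in\Theta:\|\theta-c\|\le\delta\},\qquad c\in\Theta,\quad 0<\delta\le R.$$
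A model is *$\Delta$-optimal*, for $\Delta\in(0,1]$, if its risk is within $\Delta$ of the minimum. We fix a minimizer $\theta_{\mathrm{PO}}$. Constants in $O(\cdot)$ and degrees of polynomials are absolute.

Convex subproblems are solved by the method of Flaxman, Kalai and McMahan [8], in the following form.

**Lemma 1.3.** *Let $f$ be $\nu$-strongly convex and $H$-Lipschitz on $K=K(c,\delta)$. Suppose that we can draw unbiased estimates of its values, bounded by $H$. At cost $\mathrm{poly}(d,B,H,1/\nu,1/\delta,1/\tau)$, we can find $\hat\theta\in K$ with $\mathbb E\|\hat\theta-\arg\min_Kf\|\le\tau$.*

## 2 Contrasting Inside and Outside Data

Retraining uses data induced by the learner's own model. Suppose that the learner also holds data induced by some other model $\theta^\dagger$, whose parameters it does not know. Simply fitting those data would minimize $\mathrm{DPR}(\theta^\dagger,\cdot)$, which gives no control over the distribution that the fitted model induces. Nevertheless, the data suffice to compete with $\theta^\dagger$ at any $\rho$.

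The reason is the identity
$$\mathrm{PR}(a)-\mathrm{PR}(\theta^\dagger)=f_a(a)-f_a(\theta^\dagger),\qquad f_a(\theta):=\mathrm{DPR}(\theta,a)+\mathrm{DPR}(\theta^\dagger,\theta).$$
By (A3) and (A4), the function $f_a$ is convex. Its first term can be evaluated by deploying models, and its second by using the outside data. Excess performative risk is therefore regret in a convex problem.

**Proposition 2.1.** *Assume (A1)–(A4), and let $\theta^\dagger\in K(c,\delta)$ be unknown. Given $T$ independent samples from $\mathcal D(\theta^\dagger)$, one can compute models $a_1,\dots,a_{T+1}$, at cost $\mathrm{poly}(d,B,T,1/\delta)$, such that*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\mathrm{PR}(a_{t+1})-\mathrm{PR}(\theta^\dagger)+\frac\gamma2\|a_t-\theta^\dagger\|^2\Big]\le\frac{3L\delta}{\sqrt T}.$$

*Proof.* Set $a_1=c$ and $\eta=\delta/(2L\sqrt T)$. Given $a=a_t$ and the $t$-th sample $z_t$, put $v=\nabla_\theta\ell(z_t;a)$. Let $a^+$ minimize
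$$F(\theta)=\mathrm{DPR}(\theta,a)+v^\top(\theta-a)+\frac{\|\theta-a\|^2}{2\eta}$$
over $K(c,\delta)$. By (A4), $F$ is $1/\eta$-strongly convex, so
$$F(a^+)+\frac{\|a^+-\theta^\dagger\|^2}{2\eta}\le F(\theta^\dagger).$$
With $s=\|a^+-a\|$, we have $F(a^+)\ge\mathrm{PR}(a^+)-2Ls+s^2/(2\eta)\ge\mathrm{PR}(a^+)-2\eta L^2$. Since $\mathbb E[v\mid a]=g(\theta^\dagger,a)$, assumption (A3) gives
$$\mathbb E[F(\theta^\dagger)\mid a]\le\mathrm{PR}(\theta^\dagger)+\Big(\frac1{2\eta}-\frac\gamma2\Big)\|a-\theta^\dagger\|^2.$$
If $a_{t+1}=a^+$, these inequalities telescope to the bound $\delta^2/(2\eta T)+2\eta L^2=2L\delta/\sqrt T$.

We instead compute $a_{t+1}$ by Lemma 1.3. The function $\mathrm{PR}(\cdot)+\|\cdot-\theta^\dagger\|^2/(2\eta)$ has a polynomially bounded Lipschitz constant. Hence an inverse polynomial accuracy adds at most $L\delta/\sqrt T$. ∎

Taking $\delta=R$, we see that $O(L^2R^2/\Delta^2)$ outside samples suffice to match the risk of the model that generated them, up to $\Delta$. This number does not involve $d$ or $\epsilon$.

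Samples from $\mathcal D(\theta_{\mathrm{PO}})$ are of course unavailable. But any deployment supplies their static coordinates, so only their performative coordinates have to be guessed.

## 3 Structure of the Performative Risk Beyond Convexity

The number of guesses will appear in an exponent, so we need to reduce it from $1/\Delta^2$ to $\log(1/\Delta)$. To do so, we guess only the *difference* between the optimal distribution and the current one. This difference shrinks as we approach the optimum.

For a target $\theta$ and a current model $p$, define
$$e_\theta(p)=g(\theta,p)-g(p,p).$$
Our first lemma says that this vector is all that a local method lacks in order to make global progress.

**Lemma 3.1.** *Assume (A1)–(A4). Let $K\subset\Theta$ be closed and convex, let $a\in K$, and let $0<\eta\le1/(4\epsilon\beta)$. Then $\mathrm{PR}(\cdot)+\|\cdot-a\|^2/(2\eta)$ is $1/(2\eta)$-strongly convex. Its minimizer $p$ over $K$ satisfies, for every $\theta\in K$,*
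$$2\eta\big(\mathrm{PR}(p)-\mathrm{PR}(\theta)\big)+(1+\eta\gamma)\|p-\theta\|^2-2\eta\,e_\theta(p)^\top(p-\theta)\le\|a-\theta\|^2.\tag{1}$$

The vector $e_\theta(p)$ has $d$ coordinates, so it cannot be guessed directly. However, it is an average of contributions from individuals, and each individual moves in only $m$ dimensions. We therefore sample one individual and imagine a movement.

**The guess.** Given a model $p$ and a scale $r>0$, draw the following independently:

- an instance $(x,y)\sim\mathcal D(p)$ and a fair bit $b\in\{0,1\}$;
- integers $i,j\ge1$, each equal to $n$ with probability $2^{-n}$;
- vectors $\xi,\xi'\sim\mathcal N(0,I_m/m)$.

Call this joint law $P$. Let $h=2^ir$ and $G(\cdot)=\nabla_\theta\ell(x,\Pi_{\mathcal Y}(\cdot);p)$, where $\Pi$ denotes projection. The guess is
$$v=4b\,2^{j-i}\Big[G(y+h\xi)-G\big(y+\mathbf 1\{j>1\}\,h\xi'\big)\Big].\tag{2}$$
The index $i$ selects the length of the movement, and $j$ selects the precision with which it is described.

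Under $P$, the guess has no useful mean. What matters is that, for every nearby target, it is a good estimator under some law close to $P$.

**Lemma 3.2.** *Assume (A1) and (A2), and suppose that $\epsilon\|\theta-p\|\le r$. There is a law $Q$ for $(x,y,b,i,j,\xi,\xi')$ such that*
$$\mathbb E_Qv=e_\theta(p),\qquad\mathbb E_Q\|v\|^2\le80\beta^2r^2,\qquad\mathrm{KL}(Q\,\|\,P)\le\Lambda(r).$$
*Here $\Lambda(r)=9m+3\log(1+B/r)$. Under (A1⁺) we may take $\Lambda(r)=9m$.*

The logarithm has a concrete source. Under (A1), the whole shift may come from a small fraction of the population moving a long way, and the guess must then hit that fraction. Condition (A1⁺) prevents this.

## 4 Optimization Algorithms

### 4.1 Proximal Steps with Guesses

The algorithm runs in epochs, each of which tries to halve the distance to an optimum.

> **Algorithm 1: One epoch.** The inputs are a center $c$, a radius $\delta$ and a length $T$.
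>
> 1. Set $K=K(c,\delta)$, $a_1=c$ and $\eta=1/(20\epsilon\beta\sqrt T)$.
> 2. For $t=1,\dots,T$:
>    - Use Lemma 1.3 to compute an approximate minimizer $\hat p_t$ of $\mathrm{PR}(\theta)+\|\theta-a_t\|^2/(2\eta)$ over $K$.
>    - Draw a guess $v_t$ by (2), at the model $\hat p_t$ and scale $r=2\epsilon\delta$.
>    - Set $a_{t+1}=\Pi_K(\hat p_t-\eta v_t)$.
> 3. Return one of $\hat p_1,\dots,\hat p_T$, chosen uniformly at random.

A *run* starts from any $c\in\Theta$ with $\delta=R$. It performs $\lceil\log_2(4B^3/\Delta)\rceil$ epochs of length $T=\lceil(320\rho)^2\rceil$. After each epoch, the output becomes the new center and $\delta$ is halved. The full procedure makes many independent runs, estimates the risk of each final model by deploying it, and returns the best.

**Theorem 4.1.** *Assume (A1)–(A4), with $\gamma>0$ and $\rho\ge1/2$. With probability at least $0.9$, this procedure returns a $\Delta$-optimal model at cost*
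$$\mathrm{poly}(d)\cdot(B/\Delta)^{O(\rho^2(m+\log(B/\Delta)))}.$$
*Under (A1⁺), the cost is*
$$\mathrm{poly}(d)\cdot(B/\Delta)^{O(m\rho^2)}.$$

If the guesses were drawn from the law $Q$ of Lemma 3.2, then $O(\rho^2)$ of them would halve the distance to $\theta_{\mathrm{PO}}$ with constant probability. Drawing them from $P$ lowers this probability by a factor of at most $\exp(O(\rho^2\Lambda))$. All the work that depends on $d$ takes place in convex subproblems, where nothing is guessed. The proof is in Appendix A.2.

**Example 4.2.** Suppose that applicants can manipulate $m$ of their features, so that $y=y_0+A\theta$. Allow any bounded joint law for $(x,y_0,A)$, so that each applicant may respond differently. The regularized logistic loss is convex in $y$, which gives (A4), and (A1⁺) holds with $\epsilon=\sup\|A\|_{\mathrm{op}}$. The polynomial bound therefore applies at every fixed $\rho$. It applies likewise to bounded location-scale families when the loss is convex in $z$.

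**Example 4.3.** Suppose that a bounded outcome $y\ge0$ is an unknown function of the features, of noise, and of $\theta$. Assume only that it is convex and $\epsilon$-Lipschitz in $\theta$. Let the features be bounded, and take $\ell=y\log(1+e^{\theta^\top x})+\frac\gamma2\|\theta\|^2$. Then (A1⁺) and (A2)–(A4) hold with $m=1$. These maps form an infinite-dimensional class, and the algorithm never estimates one.

### 4.2 Other Regimes

The same argument works without strong convexity. Under a different notion of sensitivity, it also works without a bound on $m$.

**Theorem 4.4.** *Assume (A1)–(A4). A $\Delta$-optimal model can be found with probability at least $0.9$ at the following costs.*

*(a) For any $\gamma\ge0$, the cost is*
$$\mathrm{poly}(d,B,1/\Delta)\cdot\exp\Big(O\big((m+\log B)(1+\epsilon^2\beta^2R^4/\Delta^2)\big)\Big).$$
*Under (A1⁺), the term $\log B$ can be dropped.*

*(b) If $\gamma>0$ and $\mathrm{KL}(\mathcal D(\theta)\|\mathcal D(\theta'))\le I\|\theta-\theta'\|^2$ for all $\theta,\theta'$, the cost is $\mathrm{poly}(d)\cdot(B/\Delta)^{O(1+IL^2/\gamma^2)}$, for every $m$.*

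Part (b) covers binary outcomes whose conditional probabilities are Lipschitz in $\theta$ and bounded away from $0$ and $1$. Its algorithm runs Proposition 2.1 on the current model's data, as if those data came from the optimum.

## 5 Lower Bounds

We now let each deployment reveal $\mathcal D(\theta)$ exactly, and we allow unlimited computation.

**Theorem 5.1.** *Consider randomized algorithms that return a $\Delta$-optimal model with probability at least $1/2$. The following worst-case bounds hold for every $m\ge1$, even without static variables.*

*(a) For every $\rho>1/2$ there are constants $c_\rho,B_\rho>0$ with the following property. For $\Delta\le c_\rho$, problems satisfying (A1⁺) and (A2)–(A4), with $d\le4m\rho^2$ and $B\le B_\rho$, require at least $\frac12(c_\rho/\Delta)^{m\rho^2}-1$ deployments.*

*(b) Let $\rho\ge1260$, and let $\Delta$ be small enough in terms of $\rho$. Problems satisfying (A1)–(A4), with $d,B\le\mathrm{poly}(1/\Delta)$, require $\exp(\Omega(\rho^2\log^2(1/\Delta)))$ deployments.*

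*(c) Let $\gamma=0$, $\epsilon=\beta=1$ and $R=2$, and let $\Delta$ be small. Problems satisfying (A1⁺) and (A2)–(A4), with $d=O(m/\Delta^2)$ and $B\le\mathrm{poly}(1/\Delta)$, require $\exp(\Omega(m/\Delta^2))$ deployments.*

Part (a) matches the second bound of Theorem 4.1, and part (c) matches Theorem 4.4(a). Since (A1⁺) implies (A1), parts (a) and (b) together match the first bound of Theorem 4.1. Precisely, in the regime of (b) and for $m\le1/\Delta$, the logarithm of the optimal cost under (A1)–(A4) is of order
$$\rho^2\big(m+\log(1/\Delta)\big)\log(1/\Delta).$$

Each proof builds a risk with many separated minimizers and then lowers one of them by an undisclosed bump. The difficulty in (b) is to have $\mathrm{poly}(1/\Delta)$ choices at each of $\log(1/\Delta)$ scales while keeping $\rho$ bounded. In a direct product, the sensitivity would grow with the number of scales. We prevent this by damping the finer scales wherever a coarser one is changing, so that the contributions to the sensitivity telescope. The proof is in Appendix A.3.

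## 6 Discussion and Future Work

Up to $\rho=1/2$, the performative risk is convex for any number of performative variables. Beyond that point, the exponent in the cost is governed by $m\rho^2$ and not by the size of the model. Mixture dominance is essential for this. Without it, $(c/\Delta)^{d/2}$ deployments can be necessary even for $m=1$ and arbitrarily small $\rho$ (Remark A.3).

Our results concern orders of growth. The constants in the exponents are large, and we do not propose independent restarts as a practical method. Sharing information between runs may help considerably. We also do not know the smallest $\rho$ at which Wasserstein-1 sensitivity forces superpolynomial cost. Finally, the procedure may deploy many poor models, and the optimal cumulative regret beyond the threshold remains open.

## References

1. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
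2. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.
3. Y. Chen, W. Tang, C.-J. Ho, Y. Liu. Performative prediction with bandit feedback: learning through reparameterization. arXiv:2305.01094, 2023.
4. E. Cyffers, M. S. Pydi, J. Atif, O. Cappé. Optimal classification under performative distribution shift. NeurIPS, 2024.
5. D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM Journal on Optimization, 2019.
6. S. Du, M. Xie, R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492, 2026.
7. G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
8. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
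9. Y. Hikima, A. Takeda. Zeroth-order methods for nonconvex stochastic problems with decision-dependent distributions. arXiv:2412.20330.
10. Z. Izzo, L. Ying, J. Zou. How to learn when data reacts to your model: performative gradient descent. ICML, 2021.
11. M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. ICML, 2022.
12. T. Kehrenberg, J. Sanguino, J. A. Lozano, N. Quadrianto. Dissecting performative prediction: a comprehensive survey. arXiv:2602.10176, 2026.
13. M. P. Kim, J. C. Perdomo. Making decisions under outcome performativity. ITCS, 2023.
14. L. Lin, T. Zrnic. Plug-in performative optimization. arXiv:2305.18728, 2023.
15. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.
16. J. Miller, J. C. Perdomo, T. Zrnic. Outside the echo chamber: optimizing the performative risk. ICML, 2021. arXiv:2102.08570.
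17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
19. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
20. S. Vavasis. Approximation algorithms for indefinite quadratic programming. Mathematical Programming, 1992.
21. Y. Zhao. Optimizing the performative risk under weak convexity assumptions. arXiv:2209.00771, 2022.

## A Deferred Proofs

### A.1 Structure of the Performative Risk

**Proof of Lemma 3.1.** We first rederive the weak convexity bound of [16] in our setting. Let $\bar\theta=\alpha\theta+(1-\alpha)\theta'$. By (A4) and then (A3),
$$\begin{aligned}\mathrm{PR}(\bar\theta)&\le\alpha\,\mathrm{DPR}(\theta,\bar\theta)+(1-\alpha)\,\mathrm{DPR}(\theta',\bar\theta)\\&\le\alpha\,\mathrm{PR}(\theta)+(1-\alpha)\,\mathrm{PR}(\theta')-\alpha(1-\alpha)\big(g(\theta,\bar\theta)-g(\theta',\bar\theta)\big)^\top(\theta-\theta').\end{aligned}$$
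The inner product is at most $\epsilon\beta\|\theta-\theta'\|^2$ in absolute value. Hence $\mathrm{PR}+\epsilon\beta\|\cdot\|^2$ is convex. The first claim follows because $1/\eta-2\epsilon\beta\ge1/(2\eta)$.

Now put $\theta_s=p+s(\theta-p)$ for $s\in(0,1]$. Since $g$ is Lipschitz in both arguments, and by (A4),
$$\begin{aligned}\mathrm{PR}(\theta_s)&=\mathrm{DPR}(\theta_s,p)+s\,g(p,p)^\top(\theta-p)+o(s)\\&\le(1-s)\,\mathrm{PR}(p)+s\,\mathrm{DPR}(\theta,p)+s\,g(p,p)^\top(\theta-p)+o(s).\end{aligned}$$
Compare the proximal objective at $\theta_s$ and at its minimizer $p$, divide by $s$, and let $s\to0$. This gives
$$\mathrm{DPR}(\theta,p)\ge\mathrm{PR}(p)-\big(g(p,p)+(p-a)/\eta\big)^\top(\theta-p).$$
By (A3), we also have $\mathrm{PR}(\theta)\ge\mathrm{DPR}(\theta,p)+g(\theta,p)^\top(\theta-p)+\frac\gamma2\|\theta-p\|^2$. Combining the two and multiplying by $2\eta$,
$$2\eta\big(\mathrm{PR}(p)-\mathrm{PR}(\theta)\big)+\eta\gamma\|p-\theta\|^2-2\eta\,e_\theta(p)^\top(p-\theta)\le2(a-p)^\top(p-\theta).$$
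The right side is at most $\|a-\theta\|^2-\|p-\theta\|^2$, which proves (1). ∎

**Proof of Lemma 3.2.** Let $\pi$ be the law of a coupling $(x,y,y')$ of $\mathcal D(p)$ and $\mathcal D(\theta)$ with $\mathbb E_\pi\|y'-y\|\le r$. Under (A1⁺), choose it so that $\mathbb E_\pi\|y'-y\|^2\le r^2$.

Let $i^*$ be the least integer $i\ge1$ with $\|y'-y\|\le2^ir$. Then $2^{i^*}\le\max\{2,\,2\|y'-y\|/r\}$. Consequently the weight $w=2^{i^*}/4$ satisfies $\mathbb E_\pi w\le1$.

We define $Q$ in two parts. On $\{b=1\}$, the triple $(x,y,y')$ has the subprobability law $w\,d\pi$, and $i=i^*$. The index $j$ is drawn independently, as under $P$. With $u=(y'-y)/h$, so that $\|u\|\le1$, set
$$\xi=u+2^{-j}\zeta,\qquad\xi'=u+2^{-(j-1)}\zeta',$$
where $\zeta,\zeta'\sim\mathcal N(0,I_m/m)$ are independent. The remaining mass $1-\mathbb E_\pi w$ goes to $\{b=0\}$, where all other variables are distributed as under $P$.

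*Mean.* Condition on $b=1$ and on $(x,y,y')$. Put $G_0=G(y)$ and $G_n=\mathbb E\,G(y'+2^{-n}h\zeta)$ for $n\ge1$. The function $G$ is $\beta$-Lipschitz, so $G_n\to G(y')$ geometrically. The conditional mean of $v$ is therefore
$$\frac1w\sum_{n\ge1}(G_n-G_{n-1})=\frac{G(y')-G(y)}w.$$
Integrating against $w\,d\pi$ gives $g(\theta,p)-g(p,p)$.

*Second moment.* On $\{b=1\}$ we have $\|v\|\le4\beta r\,\|2^j(\xi-\mathbf 1\{j>1\}\xi')\|$. The vector inside the norm equals $2u+\zeta$ if $j=1$, and $\zeta-2\zeta'$ otherwise. In both cases its mean square is at most $5$.

*Relative entropy.* Extend $P$, and the part of $Q$ on $\{b=0\}$, by drawing $y'$ from $\pi$ given $(x,y)$. It suffices to bound the divergence on this larger space. For $\|u\|\le1$ and $0<s\le1$,
$$\mathrm{KL}\big(\mathcal N(u,s^2I_m/m)\,\|\,\mathcal N(0,I_m/m)\big)=\tfrac m2\big(s^2+\|u\|^2-1-2\log s\big)\le m\big(\tfrac12+\log\tfrac1s\big).$$
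Since $\mathbb Ej=2$, the two Gaussian vectors contribute at most $m(1+3\log2)\le4m$. The likelihood ratio of the other variables is $2w\,2^{i^*}\le4^{i^*}$ on $\{b=1\}$, and at most $2$ on $\{b=0\}$. Hence
$$\mathrm{KL}(Q\|P)\le4m+1+\tfrac12\,\mathbb E_\pi\big[i^*2^{i^*}\big].$$
Under (A1⁺), we have $\mathbb E_\pi[i^*2^{i^*}]\le\mathbb E_\pi4^{i^*}\le8$. Under (A1), we use $i^*\le1+\log_2(1+B/r)$ and $\mathbb E_\pi2^{i^*}\le4$. Both stated bounds follow. ∎

### A.2 Optimization Algorithms

**Proof of Lemma 1.3.** This is the argument of [8]. The set $K$ contains $c+(\delta/B)(\Theta-c)$, and hence a known ball of radius $\delta/B^2$. Shrink $K$ toward the center of that ball by a factor $1-\alpha$. Every point of the shrunken set then has its ball of radius $\sigma=\alpha\delta/B^2$ inside $K$.

Draw a uniform unit vector $u$, and multiply an estimate of $f(\theta+\sigma u)$ by $(d/\sigma)u$. The result has norm at most $dH/\sigma$. It is an unbiased estimate of the gradient of the average of $f$ over the $\sigma$-ball around $\theta$. So $n$ steps of averaged projected gradient descent on the shrunken set give expected error
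$$O\big(\delta dH/(\sigma\sqrt n)+H\sigma+\alpha H\delta\big).$$
Polynomial choices of $1/\alpha$ and $n$ make this at most $\nu\tau^2/2$. Strong convexity then gives the bound on the distance. ∎

We use one standard consequence of data processing. For laws $\mathbb P,\mathbb Q$ and an event $E$, we have $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Thus
$$\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\big).\tag{3}$$

**Lemma A.1.** *Assume (A1)–(A4), and suppose that $\theta_{\mathrm{PO}}\in K(c,\delta)$. Algorithm 1 can be implemented at cost $\mathrm{poly}(d,m,B,T,1/\delta)$ so that the following holds. Let $\mathbb P$ be the law of its trajectory and $\hat p$ its output. There is a law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le T\Lambda(2\epsilon\delta)$ and*
$$\mathbb E_{\mathbb Q}\Big[\mathrm{PR}(\hat p)-\mathrm{PR}(\theta_{\mathrm{PO}})+\frac\gamma2\|\hat p-\theta_{\mathrm{PO}}\|^2\Big]\le\frac{20\,\epsilon\beta\delta^2}{\sqrt T}.\tag{4}$$

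*Proof.* Write $\theta=\theta_{\mathrm{PO}}$. Both $\theta$ and $\hat p_t$ lie in $K$, so $\epsilon\|\theta-\hat p_t\|\le2\epsilon\delta=r$. Let $\mathbb Q$ be the law of the algorithm when each guess is drawn from the law $Q$ of Lemma 3.2 and every other step is unchanged. The chain rule gives the bound on the divergence. All expectations below are under $\mathbb Q$.

Let $\Psi(p)$ be the left side of (1). It is $\mathrm{poly}(B)$-Lipschitz on $K$. Hence Lemmas 3.1 and 1.3, used with inverse polynomial accuracy, give
$$\mathbb E\,\Psi(\hat p_t)\le\mathbb E\|a_t-\theta\|^2+\frac{\delta^2}{5T}.$$
Projection onto $K$ does not increase the distance to $\theta$. By Lemma 3.2,
$$\mathbb E\|a_{t+1}-\theta\|^2\le\mathbb E\Big[\|\hat p_t-\theta\|^2-2\eta\,e_\theta(\hat p_t)^\top(\hat p_t-\theta)\Big]+80\eta^2\beta^2r^2.$$
The last term equals $4\delta^2/(5T)$. Combining the two displays,
$$2\eta\,\mathbb E\Big[\mathrm{PR}(\hat p_t)-\mathrm{PR}(\theta)+\frac\gamma2\|\hat p_t-\theta\|^2\Big]\le\mathbb E\|a_t-\theta\|^2-\mathbb E\|a_{t+1}-\theta\|^2+\frac{\delta^2}T.$$
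Summed over $t$, the right side is at most $2\delta^2$. Dividing by $2\eta T$ gives (4). ∎

**Proof of Theorem 4.1.** Suppose that an epoch starts with $\theta_{\mathrm{PO}}\in K(c,\delta)$. Since $T\ge(320\rho)^2$, inequality (4) gives $\mathbb E_{\mathbb Q}\|\hat p-\theta_{\mathrm{PO}}\|^2\le\delta^2/8$. By Markov's inequality and (3),
$$\mathbb P\big(\|\hat p-\theta_{\mathrm{PO}}\|\le\delta/2\big)\ge\tfrac14\exp\big(-2T\Lambda(2\epsilon\delta)\big).$$
On this event, the next epoch again starts with $\theta_{\mathrm{PO}}$ in its domain.

A run has $S=O(\log(B/\Delta))$ epochs, each of length $T=O(\rho^2)$. Every radius used is at least $\Delta/(4B^4)$. The largest value $\bar\Lambda$ of $\Lambda(2\epsilon\delta)$ is therefore $O(m+\log(B/\Delta))$ under (A1), and $9m$ under (A1⁺). Multiplying conditional probabilities, all epochs succeed with probability at least
$$q=\big(\tfrac14e^{-2T\bar\Lambda}\big)^S=(B/\Delta)^{-O(\rho^2\bar\Lambda)}.$$
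In that case the final model is within $R2^{-S}\le\Delta/(4B^2)$ of $\theta_{\mathrm{PO}}$, so it is $\Delta/2$-optimal.

Among $M=\lceil3/q\rceil$ independent runs, at least one succeeds with probability $1-e^{-3}>0.95$ or more. By Hoeffding's inequality, $O(B^2\Delta^{-2}\log M)$ samples per candidate estimate all their risks to within $\Delta/4$, with probability at least $0.95$. When both events occur, the candidate with the least estimate is $\Delta$-optimal.

The total cost is $\mathrm{poly}(d,m,B,1/\Delta)\,M\log M$. This has the stated form because $\rho\ge1/2$ and $B/\Delta\ge2$. ∎

**Proof of Theorem 4.4.** (a) Use a single epoch with $\delta=R$ and $T=\lceil(80\epsilon\beta R^2/\Delta)^2\rceil$. By (4), the expected excess risk under $\mathbb Q$ is at most $\Delta/4$. By Markov's inequality and (3), the output is $\Delta/2$-optimal with probability at least $\frac14e^{-2T\Lambda(2\epsilon R)}$. Here $\Lambda(2\epsilon R)=O(m+\log B)$, or $9m$ under (A1⁺). Repeat and select as above.

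(b) Replace each epoch by the algorithm of Proposition 2.1, fed with $T=\lceil(48L/(\gamma\delta))^2\rceil$ samples from $\mathcal D(c)$. Return a uniformly random $a_t$ with $t\le T$.

Suppose that $\theta_{\mathrm{PO}}\in K(c,\delta)$. Let $\mathbb Q$ be the law obtained when these $T$ samples come from $\mathcal D(\theta_{\mathrm{PO}})$ instead. Proposition 2.1 gives
$$\mathbb E_{\mathbb Q}\|a_t-\theta_{\mathrm{PO}}\|^2\le\frac{6L\delta}{\gamma\sqrt T}\le\frac{\delta^2}8.$$
Strong convexity and $\|g\|\le L$ imply $\delta\le R\le2L/\gamma$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le TI\delta^2=O(IL^2/\gamma^2)$. By (3), each epoch halves the radius successfully with probability $\exp(-O(1+IL^2/\gamma^2))$. The rest of the proof of Theorem 4.1 applies unchanged. ∎

### A.3 Lower Bounds

The following lemma turns a function with many diagonal minimizers into a hard family of problems.

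**Lemma A.2.** *Let $\pi$ be a law on a finite set, and let $F_x,h_x:\Theta\to\mathbb R^m$ be smooth. Suppose that:*

1. *each $h_x$ is $\beta_0$-Lipschitz, and $\mathbb E_\pi\|F_x(u)-F_x(u')\|\le\|u-u'\|$;*
2. *for some $\lambda,\lambda'\ge0$, the function*
$$\mathrm{DPR}_0(u,w)=\mathbb E_\pi F_x(u)^\top h_x(w)+\tfrac\lambda2\|u\|^2+\tfrac{\lambda'}2\|w\|^2$$
*is $\mu$-strongly convex in $u$, with $\mu>0$, and $\gamma$-strongly convex in $w$;*
3. *the function $\mathrm{PR}_0(u)=\mathrm{DPR}_0(u,u)$ has $M$ global minimizers at pairwise distances at least $2r$.*

*Let $\beta>\beta_0$ and $\Delta<\mu r^2/8$. Then there is a family of problems satisfying (A1)–(A4), with $\epsilon=1$ and no static variables, on which success probability $1/2$ requires $M/2-1$ deployments. If the bound on $F$ holds in root mean square, the family satisfies (A1⁺).*

*Proof.* For each of the $M$ minimizers $s$, put
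$$b_s(u)=\frac{\mu r^2}8\Big(1-\frac{\|u-s\|^2}{r^2}\Big)_+^2,\qquad f_s(u)=\frac\lambda2\|u\|^2-b_s(u).$$
The bump $b_s$ has a Lipschitz gradient of norm at most $\mu r$, and its Hessian is at most $\mu I$ almost everywhere. With $\sigma=1/(\lambda\max_\Theta\|u\|+\mu r)$, every function $\sigma f_s$ is $1$-Lipschitz.

*The problems.* Let $\alpha=1-\beta_0/\beta$. With probability $1-\alpha$, draw $x\sim\pi$ and set $y=F_x(\theta)$. Otherwise, set $x$ to a new symbol $\circ$ and $y=\sigma f_s(\theta)\mathbf e_1$. Use the loss
$$\ell(x,y;\theta)=\tfrac{\lambda'}2\|\theta\|^2+y^\top\tilde h_x(\theta),\qquad\tilde h_x=\frac{h_x}{1-\alpha},\qquad\tilde h_\circ=\frac{\mathbf e_1}{\alpha\sigma},$$
which does not depend on $s$. Conditions (A1) and (A2) hold by construction, as does (A1⁺) in the root mean square case. The decoupled risk is $\mathrm{DPR}_0(u,w)-b_s(u)$, so (A3) and (A4) hold.

*Hardness.* Outside the open ball of radius $r$ around $s$, the risk is at least $\min\mathrm{PR}_0$. At $s$ it equals $\min\mathrm{PR}_0-\mu r^2/8$. Every $\Delta$-optimal model therefore lies in that ball.

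Outside the ball, the distribution map agrees with that of the problem with no bump. Fix the randomness of an algorithm making at most $n$ deployments, and run it on the problem with no bump. Its deployments and its output meet at most $n+1$ of the $M$ disjoint balls. For every other $s$, it behaves identically on problem $s$ and fails. Its success probability for uniform $s$ is thus at most $(n+1)/M$.

*Removing the static variable.* Number its values $1,2,\dots$, and let $D$ bound $\|y\|$. Replace $(x,y)$ by $z=y+5Dx\,\mathbf e_1\in\mathbb R^m$, and let $\mathcal Y$ be a ball containing all such points. Define
$$\chi(y)=y\,\min\{1,(2D/\|y\|-1)_+\}.$$
This map is $1$-Lipschitz. It is the identity for $\|y\|\le D$ and vanishes for $\|y\|\ge2D$. Use the loss
$$\tfrac{\lambda'}2\|\theta\|^2+\sum_x\chi(z-5Dx\,\mathbf e_1)^\top\tilde h_x(\theta).$$
The summands have disjoint supports in $z$, so (A2) holds with the same $\beta$. The decoupled risk and the costs of the couplings are unchanged. ∎

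**Proof of Theorem 5.1(a) and (c).** Let $\Theta$ be the unit ball of $(\mathbb R^m)^k$, and write $u=(u^1,\dots,u^k)$. Let $\pi$ be uniform on $\{1,\dots,k\}$, and set
$$F_x(u)=\sqrt k\,u^x,\qquad h_x(w)=-\beta_0w^x.$$
Then $\mathbb E_\pi\|F_x(u)-F_x(u')\|^2=\|u-u'\|^2$, and $\mathbb E_\pi F_x(u)^\top h_x(w)=-\beta_0\,u^\top w/\sqrt k$.

Take $\lambda'=\gamma$ and $\lambda=\mu=2\beta_0/\sqrt k-\gamma$. Then $\mathrm{PR}_0$ is identically zero. A maximal $2r$-separated subset of $\Theta$ supplies $M\ge(2r)^{-mk}$ minimizers.

For (a), take $\gamma=1$, $\beta=\rho$ and $k=\lceil4\rho^2\rceil-1$. Then $2\rho^2\le k<4\rho^2$. Choose $\beta_0\in(\sqrt k/2,\rho)$, so that $\mu>0$, and set $r=3\sqrt{\Delta/\mu}$. For $\Delta\le c_\rho:=\mu/36$, we get
$$M\ge(c_\rho/\Delta)^{mk/2}\ge(c_\rho/\Delta)^{m\rho^2}.$$
All regularity constants in the construction are bounded in terms of $\rho$ alone.

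For (c), take $\gamma=0$, $\beta=1$, $\beta_0=1/2$ and $r=1/4$. Let $k$ be the largest integer with $128\sqrt k\,\Delta<1$. Then $\Delta<\mu r^2/8$ and $M\ge2^{mk}$, and the regularity constants are polynomial in $k$. In both cases Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.1(b).** Only one coordinate of $y$ is needed, so we take $m=1$.

*Step 1: the construction.* Fix $J\ge1$, and set $N=2^J$, $\kappa=10^{-3}$ and $\delta_j=\kappa^j$. Let
$$\mathcal S=\Big\{s\in\mathbb R^N_{\ge0}:\sum_is_i\le1\Big\},\qquad\Theta_1=\prod_{j=1}^J\delta_j\mathcal S.$$
Write the blocks of $u,w\in\Theta_1$ as $u^j=\delta_js^j$ and $w^j=\delta_jt^j$. We apply the following two functions coordinatewise:
$$\phi(a)=3a^2-2a^3,\qquad\psi(a)=a-\phi(a)=a(1-a)(1-2a).$$
On $[0,1]$, we have $|\psi(a)|\le\min\{a,1/(6\sqrt3)\}$, $|\psi'|\le1$ and $|\psi''|\le6$.

Let $\omega(s)=\sum_is_i^2(1-s_i)^2$. On $\mathcal S$ it satisfies
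$$0\le\omega\le1,\qquad\|\nabla\omega\|\le2\sqrt\omega,\qquad\|\nabla^2\omega\|_{\mathrm{op}}\le2,\qquad\|\phi'(s)\|=6\sqrt{\omega(s)}.$$
Put $\omega_j=\omega(s^j)$, and define the damping factors $X_j(u)=\prod_{l<j}(1-\omega_l)\in[0,1]$. They obey the telescoping bound
$$\sum_jX_j^2\,\omega_j\le\sum_j(X_j-X_{j+1})\le1.\tag{5}$$
Define maps $U,V:\Theta_1\to\mathbb R^{JN}$ by
$$U(u)^j=\delta_jX_j(u)\,s^j,\qquad V(u)^j=\delta_jX_j(u)\,\phi(s^j).$$
Finally, let
$$\Phi(u,w)=-V(u)^\top U(w)-\big(U(u)-V(u)\big)^\top V(w).\tag{6}$$
Expanding this expression gives the symmetric form
$$\Phi(u,w)=\sum_j\delta_j^2X_j(u)X_j(w)\,\Gamma(s^j,t^j),\qquad\Gamma(s,t)=-s^\top t+\psi(s)^\top\psi(t).\tag{7}$$

*Step 2: Lipschitz bounds.* Move $u$ along a line with velocity $v$, and use dots for derivatives along the line. Put $n_j=\|v^j\|$ and $A_j=\sum_{l<j}\kappa^{j-l}n_l$. By Young's convolution inequality, $\|A\|\le\|v\|/999$. The product rule gives
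$$\delta_j|\dot X_j|\le2\sum_{l<j}\kappa^{j-l}X_l\sqrt{\omega_l}\,n_l\le2A_j,\qquad\delta_j^2|\ddot X_j|\le4A_j^2.\tag{8}$$
Hence $\|\dot U^j\|\le n_j+2A_j$, so $U$ is $2$-Lipschitz.

For $V$, the Cauchy–Schwarz inequality and the bound $\|\phi(s)\|_1\le3$ give
$$\|\dot V^j\|_1\le6X_j\sqrt{\omega_j}\,n_j+3\delta_j|\dot X_j|.$$
Sum over $j$, using the first inequality in (8) and then (5):
$$\|\dot V\|_1\le\Big(6+\frac6{999}\Big)\sum_jX_j\sqrt{\omega_j}\,n_j\le7\|v\|.$$
So $V$ is $7$-Lipschitz from $\ell_2$ to $\ell_1$, whatever the values of $J$ and $N$.

*Step 3: curvature.* Hold $w$ fixed, and write $\Gamma_j=\Gamma(s^j,t^j)$. The bounds on $\psi$ give
$$|\Gamma_j|\le2,\qquad\delta_j|\dot\Gamma_j|\le2n_j,\qquad\delta_j^2|\ddot\Gamma_j|\le n_j^2/\sqrt3.$$
By (7) and (8),
$$\ddot\Phi\ge-\sum_j\big(n_j^2/\sqrt3+8A_jn_j+8A_j^2\big)\ge-\tfrac35\|v\|^2.$$
Since $\Phi$ is symmetric, the function $\mathrm{DPR}_0(u,w)=\Phi(u,w)+\frac25\|u\|^2+\frac25\|w\|^2$ is $\frac15$-strongly convex in each argument.

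*Step 4: minimizers.* By (7), we have $\Phi(u,u)\ge-\|u\|^2$. Therefore
$$\mathrm{PR}_0(u)\ge-\tfrac15\|u\|^2\ge-\tfrac15\sum_j\delta_j^2.$$
Equality holds whenever every $s^j$ is a standard basis vector, because then $\psi(s^j)=0$ and $X_j=1$ for all $j$. This gives $N^J=2^{J^2}$ minimizers at pairwise distances at least $\kappa^J$.

*Step 5: realization.* Let $k=\lfloor(\rho/1260)^2\rfloor\ge1$ and $\Theta=\Theta_1^k$, so that $d=kJN$. Concatenate the $k$ copies of $U$ and of $V$, and add the $k$ copies of $\Phi$. Identity (6) and Step 3 still hold, and there are now $M=2^{kJ^2}$ separated minimizers. The map $U$ is $2$-Lipschitz. The map $V$ is $7$-Lipschitz into $\ell_2$ and $7\sqrt k$-Lipschitz into $\ell_1$.

Take $d$ columns of a Sylvester–Hadamard matrix of order between $d$ and $2d$. A uniformly random row $\xi\in\{\pm1\}^d$ of the result satisfies $\mathbb E\xi\xi^\top=I$. Let $\pi$ choose, with probability $1/2$ each, either a uniform coordinate $i\in\{1,\dots,d\}$ or a uniform row $\xi$. Set
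$$F_i=\frac{d}{7\sqrt k}V_i,\qquad h_i=-14\sqrt k\,U_i,\qquad F_\xi=\frac19\xi^\top(U-V),\qquad h_\xi=-18\,\xi^\top V.$$
By (6), we have $\mathbb E_\pi F_x(u)h_x(w)=\Phi(u,w)$.

On each half of $\pi$, the mean of $|F_x(u)-F_x(u')|$ is at most $\|u-u'\|$. For coordinates, this is the $\ell_1$ bound on $V$. For rows, it follows from $\mathbb E|\xi^\top a|\le\|a\|$ and the $\ell_2$ bounds on $U$ and $V$. Every $h_x$ is $\beta_0$-Lipschitz with $\beta_0=126\sqrt k$, using the $\ell_1$ bound on $V$ for the rows.

We can now apply Lemma A.2 with $\lambda=\lambda'=4/5$, $\mu=\gamma=1/5$, $\beta=\rho/5\ge2\beta_0$ and $r=\kappa^J/2$. These choices give $\epsilon\beta/\gamma=\rho$. Let $J$ be the largest integer with $\kappa^{2J}/160>\Delta$. Then $J$ is of order $\log(1/\Delta)$, and
$$\log M=\Omega\big(\rho^2\log^2(1/\Delta)\big).$$
It remains to check regularity. The set $\Theta$ contains a ball of radius $\kappa^J/(2N)$. The maps $U$ and $V$, and their first two derivatives, are bounded by $\mathrm{poly}(d,\kappa^{-J})$. The static variable takes at most $3d+1$ values. Hence $d$ and $B$ are at most $\mathrm{poly}(1/\Delta)$ once $\Delta$ is small in terms of $\rho$. ∎

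**Remark A.3.** To see that (A4) is needed, let $\Theta$ be the unit ball and $\ell(y;\theta)=y+\frac12\|\theta\|^2$. Let $\mathcal D(\theta)$ be the point mass at $-\frac12\|\theta\|^2-b_s(\theta)$, where $b_s$ is the bump from Lemma A.2 with $\mu=1$ and $r=3\sqrt\Delta\le1/2$. Then (A1⁺) and (A3) hold with absolute constants, and (A2) holds for every $\beta>0$. The risk equals $-b_s$. The argument of Lemma A.2 shows that $\frac12(36\Delta)^{-d/2}-1$ deployments are necessary.
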